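# Row covers: how many rows subsampling needs for parameter-dependent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SubApSnap algorithm of Jones and Nakatsukasa solves $A(p)x=b(p)$ in an $r$-dimensional snapshot space, reading the same few rows for every $p$. We ask how many rows are needed to obtain a residual within a constant factor of the best in that space. We require this with probability $3/4$ for each $p$ and each right-hand side, with the rows drawn independently of both. For an arbitrary family of full-rank reduced problems, we show that the answer is the value $\tau$ of a covering linear program, up to a factor $O(\log r)$ and a constant change in the approximation factor. The solver that attains this bound uses the whole reduced matrix.

When the reduced matrices have a known bound on their scale and condition number, we give a solver that sees only the sampled rows. For each fixed $L$ it reads $O(r^{1/L}\tau\log r)$ of them, and its approximation factor is exponential in $L$. Its sampling weights can be learned online, with further logarithmic factors and occasional full reads. We prove that the exponent $1/L$ is optimal in the worst case and that the conditioning assumption cannot be dropped.

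## 1 Introduction

Many computations require the solution of

$$A(p)x(p)=b(p),\qquad A(p)\in\mathbb R^{n\times n},$$

for a large number of parameter values $p\in\Omega$. Given a snapshot matrix $X\in\mathbb R^{n\times r}$ with $r\ll n$, one looks for a solution $Xc$. This leads to the least-squares problem

$$\mathrm{opt}=\min_c\|B(p)c-b\|,\qquad B(p)=A(p)X. \tag{1.1}$$

Jones and Nakatsukasa [1] call (1.1) ApSnap. Their algorithm SubApSnap selects a few rows at one parameter value, and solves (1.1) on those rows at all other values. It never forms the remaining rows, and the reported speedups exceed four orders of magnitude. Reusing rows can also fail badly [2, §10.8.2]. The basic question is therefore which families $B(p)$ can be solved from a few common rows, and how those rows should be found.

There is a simple obstruction. Suppose that, for some $p$, an $h$-dimensional subspace of the range of $B(p)$ is almost supported on a set $T$ of rows. Then a method must read about $h$ rows in $T$. We show that this is essentially the only obstruction.

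Throughout, $\Omega$ is an arbitrary set and each $B(p)$ has full column rank. No continuity in $p$ is assumed. Let $U(p)$ be an orthonormal basis for the range of $B(p)$. For $0<\gamma<1$ and $T\subseteq\{1,\dots,n\}$, let $h_\gamma(T,p)$ be the number of singular values of $U(p)$ that fall below $\gamma$ when the rows in $T$ are set to zero. We call $\pi\in\mathbb R_+^n$ a *$\gamma$-cover* if

$$\pi(T):=\sum_{i\in T}\pi_i\ \ge\ h_\gamma(T,p)\qquad\text{for all }T\text{ and all }p\in\Omega. \tag{1.2}$$

Let $\tau_\gamma$ be the least total weight of a $\gamma$-cover. Then $r\le\tau_\gamma\le n$.

We say that a method has *factor* $C\ge1$ if, for each $p$ and each $b\in\mathbb R^n$, its output satisfies $\|B(p)\hat c-b\|\le C\,\mathrm{opt}$ with probability at least $3/4$. Row counts are in expectation. A method may know the family in advance. We call it

- *fixed-row* if it reads a random set of rows whose distribution does not depend on $p$ or $b$;
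- *informed* if it is given $p$ and all of $B(p)$, so that only $b$ is subsampled;
- *blind* if all it learns about the current system is the rows of $[B(p)\ \ b]$ that it reads.

SubApSnap is fixed-row and blind. Let $s_*(C)$ be the infimum of the row counts of informed fixed-row methods with factor $C$. We prove three results.

**Covers determine the number of rows.** For every family (Theorems 4.1 and 4.3),

$$s_*(C)\ge\tfrac38\,\tau_{1/(4C)},\qquad s_*(14/\gamma)\le 64\gamma^{-2}\lceil\log_4(32r)\rceil\,\tau_\gamma. \tag{1.3}$$

**A blind method comes close.** Suppose the singular values of every $B(p)$ lie in $[1/\kappa,1]$, with $\kappa$ known. For each integer $L\ge1$, a blind fixed-row method attains factor $3(3\kappa/\gamma)^L$ with $O(\kappa^2\gamma^{-2}Lr^{1/L}\tau_\gamma\log(2rL))$ rows (Corollary 5.3). An online version needs no other knowledge of the family, and competes with the best informed fixed-row method designed for it (Corollary 5.5).

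**The remaining gap is real.** Fix $\varepsilon\in(0,1)$ with $1/\varepsilon$ not an integer, and fix a sufficiently small $\gamma$. Consider families with $\kappa=1$ and $\tau_\gamma\le8r$. For arbitrarily large $r$, the best factor that blind methods can guarantee with $r^{1+\varepsilon}$ rows is $\gamma^{-\lceil1/\varepsilon\rceil}$, up to constants depending only on $\varepsilon$ (Theorem 5.6 and Corollary 5.3). The lower bound also holds for methods that choose their rows adaptively.

## 2 Existing results

When $B(p)$ is constant, as in DEIM [4], $O(r)$ suitably drawn rows give a constant factor [5, 6]. The recent extension of SubApSnap to eigenvalue problems [3] also has a constant coefficient matrix, which is why its guarantee is independent of $p$.

For varying $B(p)$, the analysis in [1, §5.2] is perturbative. It applies when $\|A(p)-A(p_0)\|$ is small compared with $\sigma_{\min}(B(p_0))\,\sigma_{\min}(SU(p_0))$, where $S$ selects $s$ rows. If the rows of $U(p_0)$ have equal norms, the second factor is at most $\sqrt{s/n}$.

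Other sufficient conditions are known. One can approximate all the ranges in a common space and sample for that space, as in GNAT [7]. One can sample each row according to its largest leverage score over the family [8, 9]. Universal discretisation treats collections of subspaces under boundedness assumptions [10]. It is also known that a lower bound on the sampled norm is enough for least squares [11, 12]. To our knowledge, no earlier condition is both necessary and sufficient for an arbitrary family. Section 6 shows that the sum of the largest leverage scores can overestimate the number of rows by a factor of order $n$.

As $\gamma\to0$, the constraints (1.2) for a single $p$ become the rank inequalities for the spanning sets of a matroid [13]. Subspaces concentrated on a small set are a familiar source of sampling lower bounds; see [14] for a recent instance. The result (1.3) is similar in spirit to the characterisation of sparsifiability by non-redundancy for constraint satisfaction problems [15]. The value of knowing the covariance in distribution-free regression is discussed in [16].

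*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a vector or matrix $M$, we obtain $M_T$ by setting the rows outside $T$ to zero. We drop $p$ when it is fixed.

We use two consequences of the min-max theorem. The range of $B$ has a subspace of dimension $h_\gamma(T,p)$ on which $\|y_{T^c}\|\le\gamma\|y\|$. Also, $h_\gamma(T,p)$ is the least codimension of a subspace of the range on which $\|y_{T^c}\|\ge\gamma\|y\|$.

A *sample with probabilities $q_i$* is a matrix $S$ that contains the row $e_i^T/\sqrt{q_i}$ with probability $q_i$, independently over $i$. It satisfies $\mathbb E\|Sv\|^2\le\|v\|^2$ for every $v$.

## 3 Subsampling with deferred directions

The blind solver rests on one idea. A sample of moderate size determines most of the $r$ directions well, but may determine a few of them poorly. We solve for the former and pass the latter to an independent sample. That sample faces a problem of much lower dimension, and so leaves still fewer directions undetermined.

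To recognise a poorly determined direction we need a scale. In this section and in Sections 5.1–5.3 we assume, with $\kappa$ known, that

$$\kappa^{-1}\|c\|\le\|B(p)c\|\le\|c\|\qquad\text{for all }c\text{ and }p. \tag{3.1}$$

This holds after scaling if $X$ is orthonormal and the singular values of all the $A(p)$ lie in a known interval with endpoint ratio $\kappa$. More generally, we may first change the basis of the snapshot space, which does not affect $\tau_\gamma$. It is therefore enough that the norms $\|B(p)c\|$ be equivalent, with known constants, to $\|B(p_0)c\|$. The ranges of the $B(p)$ need not be close.

### 3.1 Implementation

Choose $\gamma,\delta\in(0,1)$ and an integer $L\ge1$, and set

$$\eta=\frac{\gamma}{2\kappa},\qquad\theta=r^{1/L},\qquad m=\frac{\theta}{\eta^2}\log\frac{rL}{\delta}. \tag{3.2}$$

**Algorithm 3.1** (deferred subsampling with weights $\pi\in\mathbb R_+^n$).

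1. Draw independent samples $S_1,\dots,S_L$ with probabilities $q_i=\min(1,m\pi_i)$. They can be reused for every $p$.
2. Set $c=0$ and $Q=I_r$.
3. For $j=1,\dots,L$:
   - Let $[V_+\ V_-]$ be a full orthogonal matrix of right singular vectors of $S_jBQ$, where $V_+$ corresponds to the singular values that are at least $\eta$.
   - Set $c\leftarrow c+QV_+(S_jBQV_+)^\dagger S_j(b-Bc)$, and then $Q\leftarrow QV_-$.
   - If $Q$ has no columns left, *accept* and return $\hat c=c$.
4. If no stage has accepted, *reject*.

With $Q$ taken at the start of stage $j$, define the set of *heavy rows*

$$T_j=\{i:\ \|e_i^TBQ\|^2>\theta\pi_i\}. \tag{3.3}$$

Algorithm 3.1 does not compute these sets. After a rejection, they show where the weights may be too small.

**Algorithm 3.2** (learning the weights). Start with $\pi_i=r/n$. For each system in turn:

1. Run Algorithm 3.1 with fresh samples. If it accepts, return its output.
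2. Otherwise read all of $[B\ \ b]$ and return the exact minimiser in (1.1). If $\pi(T_j)<h_\gamma(T_j,p)$ for some $j$, choose one such $j$ and double $\pi_i$ for all $i\in T_j$.

### 3.2 Computational complexity

If Algorithm 3.1 reads $s$ rows, it costs $O(sr^2+Lr^3)$ operations beyond drawing and forming them. A rejection in Algorithm 3.2 costs $O(Lnr^2)$ operations beyond forming $B$. The linear program defining $\tau_\gamma$ is never solved. The table lists the upper bounds that we prove when $\pi$ is an optimal cover.

| Solver | Needs, besides the sampled rows | Rows | Factor |
|---|---|---|---|
| Theorem 4.3 | all of $B(p)$ | $O(\gamma^{-2}\tau_\gamma\log 2r)$ | $14/\gamma$ |
| Algorithm 3.1 | (3.1) | $O(\kappa^2\gamma^{-2}Lr^{1/L}\tau_\gamma\log 2rL)$ | $3(3\kappa/\gamma)^L$ |
| weighted SubApSnap | nothing | $O(\gamma^{-2}r\,\tau_\gamma\log 2r)$ | $9/\gamma$ |

### 3.3 Related methods

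Each stage of Algorithm 3.1 is a truncated SVD solve. With $L=1$, an accepted run is exactly weighted SubApSnap. Keeping a selection until a test fails, and then repairing it, is the strategy of AdaCUR [17]. The doubling rule and its potential argument come from Clarkson's algorithm [18] and from online set cover [19]. The new ingredient here is that a rejection exposes a violated constraint of (1.2), except on an event of small probability.

## 4 Row covers: necessity and sufficiency

Nothing in this section uses (3.1). We begin with necessity. The row probabilities of any successful method are themselves a cover, after scaling.

**Theorem 4.1.** *Suppose an informed fixed-row method with factor $C$ reads the random set $I$. Then $\pi_i=\frac83\Pr(i\in I)$ is a $\gamma$-cover for $\gamma=1/(4C)$. In particular, $\mathbb E|I|\ge\frac38\tau_{1/(4C)}$.*

*Proof.* Fix $T$ and $p$ with $h=h_\gamma(T,p)\ge1$. Let $N$ be an $h$-dimensional subspace of the range of $B$ on which $\|y_{T^c}\|\le\gamma\|y\|$. Draw $y$ uniformly from the unit sphere of $N$, independently of the method, and put $b=y_T$. Then $\mathrm{opt}\le\|y-b\|\le\gamma$. A successful run therefore has

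$$\|B\hat c-y\|\le(C+1)\gamma\le\tfrac12. \tag{4.1}$$

Write $y=y'+y''$, where $y''$ is the orthogonal projection of $y$ onto $\{z\in N:z_{I\cap T}=0\}$. This subspace has codimension at most $|I\cap T|$ in $N$, so

$$\mathbb E\|y'\|^2\le\mathbb E|I\cap T|/h.$$

Given $I$ and the other randomness of the method, $\tilde y=y'-y''$ is also uniform on the sphere. The right-hand sides $y_T$ and $\tilde y_T$ agree on $I$, so they produce the same output. With probability at least $1/2$, that output succeeds for both. In this event (4.1) gives $2\|y''\|=\|y-\tilde y\|\le1$, and hence $\|y'\|^2\ge3/4$. Thus $\mathbb E|I\cap T|\ge\frac38h$. ∎

**Remark on Theorem 4.1.** The bound does not depend on right-hand sides far from those of interest. Suppose $b(p)$ has optimal residual at most $\epsilon>0$. Repeat the proof with $\gamma=1/(8C)$ and $b=b(p)+(\epsilon/\gamma)y_T$, whose optimal residual is at most $2\epsilon$. It shows that $\frac38\tau_{1/(8C)}$ rows are needed even if the method only has to handle right-hand sides within $8C\epsilon$ of $b(p)$.

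For sufficiency, we first convert the exponentially many inequalities (1.2) into a single matrix. The leverage scores are the squared column norms of $U^T$, which is one left inverse of $U$. A cover need not dominate the leverage scores, but it does control the columns of some other bounded left inverse.

**Lemma 4.2.** *Let $\pi$ be a $\gamma$-cover and let $U=U(p)$. There is $M\in\mathbb R^{r\times n}$ such that*

$$MU=I_r,\qquad\|M\|\le\frac2\gamma,\qquad\|Me_i\|\le\frac{4\sqrt{\pi_i}}\gamma\quad(1\le i\le n).$$

*Proof.* Increasing $\pi$ preserves (1.2), so by compactness we may assume that all $\pi_i>0$. Let $\mathcal K$ be the set of matrices $M$ satisfying the two norm conditions. It is the intersection of two compact convex neighbourhoods of $0$. Its support function is the infimal convolution of their support functions [20, Cor. 16.4.1]. Hence, for $Z\in\mathbb R^{r\times r}$,

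$$\max_{M\in\mathcal K}\operatorname{tr}(MUZ)=\inf_{UZ=Y+W}\Big(\frac2\gamma\|Y\|_*+\frac4\gamma\Lambda(W)\Big),\qquad\Lambda(W)=\sum_i\sqrt{\pi_i}\,\|e_i^TW\|.$$

By the separation theorem, $I_r\in\mathcal KU$ if this quantity is at least $\operatorname{tr}Z$ for every $Z$. It therefore suffices to prove

$$\frac\gamma2\|Z\|_*\le\|Y\|_*+2\Lambda(W)\qquad\text{whenever }UZ=Y+W. \tag{4.2}$$

We split $W$ at a variable level, as in the proof of the Marcinkiewicz interpolation theorem. Let $\nu_Z(t)$ be the number of singular values of $Z$ exceeding $t$, and define $\nu_Y$ likewise. Put $f_i=\|e_i^TW\|/\sqrt{\pi_i}$, so that $\Lambda(W)=\sum_i\pi_if_i$. For $t>0$ let $T=\{i:f_i>t\}$. The three inequalities

$$\gamma\|Zx\|\le\|U_{T^c}Zx\|,\qquad\|Yx\|\le t\|x\|,\qquad\|W_{T^c}x\|\le t\|x\|$$

hold on subspaces of $\mathbb R^r$ of codimension at most $\pi(T)$, $\nu_Y(t)$ and $\|W_{T^c}\|_F^2/t^2$, respectively. On their intersection, $\|Zx\|\le(2t/\gamma)\|x\|$. Consequently

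$$\nu_Z(2t/\gamma)\le\sum_{f_i>t}\pi_i+\nu_Y(t)+\frac1{t^2}\sum_{f_i\le t}\pi_if_i^2.$$

Integrate over $t\in(0,\infty)$. The left side gives $\frac\gamma2\|Z\|_*$. The three terms on the right give $\Lambda(W)$, $\|Y\|_*$ and $\Lambda(W)$. This is (4.2). ∎

We now use $M$ in a stochastic iteration for the projected equation $M(b-Uz)=0$. Such iterations are classical; see [21]. We return the fixed point of one sweep, so that the row count does not depend on how small $\mathrm{opt}$ is.

**Theorem 4.3.** *For every family and every $\gamma\in(0,1)$, there is an informed fixed-row method with factor $14/\gamma$ that reads at most $64\gamma^{-2}\lceil\log_4(32r)\rceil\tau_\gamma$ rows.*

*Proof.* Let $\pi$ be an optimal $\gamma$-cover and let $t=\lceil\log_4(32r)\rceil$. Draw independent samples $S_1,\dots,S_t$ with probabilities $q_i=\min(1,64\pi_i/\gamma^2)$. This gives the stated row count.

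Given $p$, take $M$ from Lemma 4.2 and put $\Delta_j=M(S_j^TS_j-I)$. Since $Me_i=0$ whenever $q_i=0$, we have $\mathbb E\Delta_j=0$. For any fixed $v$,

$$\mathbb E\|\Delta_jv\|^2=\sum_{0<q_i<1}(q_i^{-1}-1)\|Me_i\|^2v_i^2\le\tfrac14\|v\|^2. \tag{4.3}$$

The recursion

$$z_j=z_{j-1}+MS_j^TS_j(b-Uz_{j-1})$$

defines an affine map $z_0\mapsto z_t$ that uses only sampled entries of $b$. If this map has a unique fixed point $\hat z$, return the $\hat c$ with $B\hat c=U\hat z$. Otherwise return $0$.

Write $b=Uz_*+e$ with $U^Te=0$, so that $\|e\|=\mathrm{opt}$. The errors $u_j=z_j-z_*$ satisfy

$$u_j=Me+\Delta_j(e-Uu_{j-1}).$$

Thus $u_t=Pu_0+g_t$, where $P=(-\Delta_tU)\cdots(-\Delta_1U)$ and $g_j$ is the solution with $g_0=0$. By (4.3) and independence, $\mathbb E\|P\|_F^2\le4^{-t}r\le1/32$, and

$$\mathbb E\|g_j\|^2\le\frac4{\gamma^2}\|e\|^2+\frac14\big(\|e\|^2+\mathbb E\|g_{j-1}\|^2\big).$$

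Hence $\mathbb E\|g_t\|^2\le6\|e\|^2/\gamma^2$. By Markov's inequality, with probability at least $3/4$ we have both $\|P\|\le1/2$ and $\|g_t\|^2\le48\|e\|^2/\gamma^2$. The fixed point is then unique, with $\hat z-z_*=(I-P)^{-1}g_t$, and

$$\|U\hat z-b\|^2\le(1+192/\gamma^2)\|e\|^2\le(14/\gamma)^2\,\mathrm{opt}^2.\qquad∎$$

## 5 Blind subsampling: near-optimality and selection

The matrix $M$ depends on all of $B(p)$, which a sublinear-time solver cannot read. We now show how close Algorithm 3.1 comes without it.

### 5.1 Accuracy: arbitrary weights

The accuracy bound holds for any weights. A poor choice of $\pi$ can only show up as rejection.

**Lemma 5.1.** *Assume (3.1), and let $\pi\in\mathbb R^n_+$ be arbitrary. When Algorithm 3.1 stops, let $\omega$ be the least residual over $c+\operatorname{range}(Q)$. Then*

$$\mathbb E\,\omega^2\le(5\kappa^2/\gamma^2)^L\,\mathrm{opt}^2.$$

*If the algorithm accepts, then $\omega=\|B\hat c-b\|$.*

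*Proof.* Let $\omega_j$ be the same minimum after stage $j$, held constant once the algorithm has stopped. Then $\omega_0=\mathrm{opt}$.

Condition on the stages before $j$. Let $c^\circ$ attain $\omega_{j-1}$, and put $e=b-Bc^\circ$. This vector does not depend on $S_j$ and is orthogonal to the range of $BQ$. Write $c^\circ=c+Q(V_+z_++V_-z_-)$ and $G=S_jBQV_+$. By the choice of $V_\pm$,

$$G^\dagger G=I,\qquad G^\dagger S_jBQV_-=0,\qquad\|G^\dagger\|\le1/\eta.$$

The updated vector is therefore $c+QV_+(z_++G^\dagger S_je)$. Adding $QV_-z_-$ shows that the new affine space contains $c^\circ+QV_+G^\dagger S_je$. By orthogonality and $\|B\|\le1$,

$$\omega_j^2\le\|e\|^2+\eta^{-2}\|S_je\|^2.$$

The conditional expectation of the right side is at most $(1+\eta^{-2})\omega_{j-1}^2$. Finally, $1+\eta^{-2}\le5\kappa^2/\gamma^2$. ∎

### 5.2 Acceptance: weights that form a cover

We use the matrix Chernoff inequality [22, Thm. 1.1 and Rem. 5.3] in the following form. Let $H_i$ be independent positive semidefinite $d\times d$ matrices with $\|H_i\|\le R$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EH_i)$. Then

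$$\Pr\Big(\lambda_{\min}\big(\textstyle\sum_iH_i\big)\le\mu/4\Big)\le d\,e^{-9\mu/(32R)}. \tag{5.1}$$

**Theorem 5.2.** *Assume (3.1), and let $\pi\in\mathbb R^n_+$ be arbitrary. With probability at least $1-\delta$, either Algorithm 3.1 accepts, or $\pi(T_j)<h_\gamma(T_j,p)$ for some $j$.*

*Proof.* Condition on the stages before $j$, and let $Q$ have $d\ge1$ columns. The set $T=T_j$ is then fixed. Since $\|BQ\|_F^2\le d$, definition (3.3) gives $\pi(T)<d/\theta$.

Suppose that $h:=h_\gamma(T,p)\le\pi(T)$. We claim that, with probability at least $1-\delta/L$, fewer than $d/\theta$ columns survive stage $j$.

The range of $Q$ has a subspace of dimension at least $d-h$ on which

$$\|B_{T^c}v\|\ge\gamma\|Bv\|\ge2\eta\|v\|.$$

Let $E$ be an orthonormal basis for it, and put $a_i=E^TB^Te_i$. For $i\notin T$ we have $\|a_i\|^2\le\theta\pi_i$. In particular, $a_i=0$ for such $i$ if $q_i=0$. With $\xi_i$ indicating that row $i$ is in $S_j$,

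$$(S_jBE)^T(S_jBE)\ \succeq\ \sum_{i\notin T,\ q_i>0}\frac{\xi_i}{q_i}a_ia_i^T.$$

The sum has expectation at least $4\eta^2I$. Its terms with $q_i<1$ have norm at most $\theta/m$. Its terms with $q_i=1$ are deterministic, and can be split into pieces of norm at most $\theta/m$.

By (5.1) and (3.2), we have $\sigma_{\min}(S_jBE)\ge\eta$ except with probability at most $re^{-\eta^2m/\theta}=\delta/L$. When this bound holds, $V_+$ has at least $d-h$ columns. So $V_-$ has at most $h<d/\theta$ columns, which proves the claim.

By a union bound, with probability at least $1-\delta$, every stage either violates (1.2) at $T_j$ or achieves this reduction. If no stage violates (1.2), then fewer than $r/\theta^L=1$ columns remain after at most $L$ stages, and the algorithm accepts. ∎

**Corollary 5.3.** *Let $\pi$ be an optimal $\gamma$-cover and let $\delta=1/8$.*

*(i) Under (3.1), Algorithm 3.1 is a blind fixed-row method with factor $3(3\kappa/\gamma)^L$. It reads at most $4\kappa^2\gamma^{-2}Lr^{1/L}\tau_\gamma\log(8rL)$ rows.*

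*(ii) Without (3.1), weighted SubApSnap with probabilities $\min(1,4\gamma^{-2}r\log(8r)\,\pi_i)$ has factor $9/\gamma$.*

*Proof.* (i) The row count is at most $Lm\tau_\gamma$. By Theorem 5.2, rejection has probability at most $1/8$. By Lemma 5.1 and Markov's inequality, so does the event $\omega>\sqrt8(\sqrt5\kappa/\gamma)^L\mathrm{opt}$.

(ii) Apply (i) to $U(p)$, with $L=\kappa=1$. On acceptance $S_1U$ has full column rank. The subsampled least-squares solutions for $U$ and for $B$ then have the same residual. ∎

### 5.3 Choice of the weights

**Theorem 5.4.** *Assume (3.1). Run Algorithm 3.2 on $\ell$ systems from the family, each of which may depend on the earlier outputs. Then:*

*(i) Given the past, each output satisfies $\mathbb E\|B\hat c-b\|^2\le(5\kappa^2/\gamma^2)^L\,\mathrm{opt}^2$.*

*(ii) The total weight never exceeds $\tau_\gamma\log_2(4n)$.*

*(iii) The expected number of systems read in full is at most $\tau_\gamma\log_2(2n)+\delta\ell$.*

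*Proof.* The residual is $\omega$ on acceptance and $\mathrm{opt}\le\omega$ on rejection. So (i) follows from Lemma 5.1.

Let $\pi^*$ be an optimal $\gamma$-cover, and define

$$\Phi=\sum_i\pi_i^*\log_2(n\pi_i/r).$$

Initially $\Phi=0$. A set $T$ is doubled only when $\pi(T)<h_\gamma(T,p)\le r$. Hence $\pi_i\le2r$ at all times, and $\Phi\le\tau_\gamma\log_2(2n)$.

Doubling $T$ raises $\Phi$ by

$$\pi^*(T)\ge h_\gamma(T,p)\ge\max(1,\pi(T)),$$

and raises the total weight by $\pi(T)$. So there are at most $\tau_\gamma\log_2(2n)$ doublings, and the total weight is at most $r+\tau_\gamma\log_2(2n)$. Since $r\le\tau_\gamma$, this proves (ii).

By Theorem 5.2, each system has probability at most $\delta$ of being rejected without a doubling. This proves (iii). ∎

Together with Theorem 4.1, this gives a statement in which covers no longer appear.

**Corollary 5.5.** *Assume (3.1), and suppose some informed fixed-row method has factor $C$ with $s$ rows. Run Algorithm 3.2 with $\gamma=1/(4C)$, $\delta=1/n$ and $L\le n$. Then every output has root-mean-square residual at most $(9C\kappa)^L\mathrm{opt}$. The expected number of rows read over $\ell$ systems is*

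$$O\big(\ell\,C^2\kappa^2Lr^{1/L}s\log^2n+ns\log n\big).$$

*Proof.* Theorem 4.1 gives $\tau_\gamma\le8s/3$, and $4\sqrt5<9$. By Theorem 5.4, the expected row count is at most $\ell Lm\tau_\gamma\log_2(4n)+n\tau_\gamma\log_2(2n)+\ell$. ∎

The second term in the row count does not grow with $\ell$.

### 5.4 Limits of blind methods

The factors $r^{1/L}$ and $\gamma^{-L}$ might appear to be artefacts of working in $L$ stages. In the worst case, every blind method faces the same trade-off. In this subsection, methods may choose their rows adaptively.

**Theorem 5.6.** *Fix integers $L,k\ge1$ and real numbers*

$$0<\gamma\le\frac1{6(k+1)},\qquad0<\varepsilon<\frac k{L(L+k)}.$$

*For arbitrarily large $r$, there is a family with $B(p)^TB(p)=I$ and $\tau_\gamma\le8r$ on which no blind method reading at most $r^{1+\varepsilon}$ rows has factor $(6(k+1)\gamma)^{-(L+1)}$.*

*Proof.* We build a system in which one large unknown has a sign that is revealed only by reading a long chain of equations.

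*The family.* Put $\rho=6(k+1)\gamma\le1$, and let $K\ge3$ be a large integer. Index the unknowns by the $r$ nodes of the complete $Kk$-ary tree of height $L$. It has $r_0=(Kk)^L\ge r/2$ leaves, which have height $0$. Divide the children of each internal node into $K$ ordered *chains* of length $k$. Set

$$\beta=\rho/\sqrt{Kk},\qquad\mu_j=r_0^{-1/2}\beta^{-j},\qquad\text{so that}\quad\mu_L=\rho^{-L}.$$

For signs $x\in\{\pm1\}^r$, let $c^*_v=x_v\mu_j$ when $v$ has height $j$.

Each leaf $v$ owns the equation $\rho c_v=0$. Each internal node $v$ of height $j$ owns, for each of its chains $(v_1,\dots,v_k)$, the $k+1$ equations

$$c_{v_1}=x_{v_1}\mu_{j-1},\qquad c_{v_{t+1}}-x_{v_t}x_{v_{t+1}}c_{v_t}=0\ \ (1\le t<k),\qquad\beta c_v-x_{v_k}x_vc_{v_k}=0. \tag{5.2}$$

Call the first of these an *anchor* and the others *links*. Write the whole system as $Fc=f$. The vector $c^*$ satisfies (5.2), so only the leaves contribute to its residual, and $\|Fc^*-f\|=\rho$.

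A node occurs in at most two equations owned by its parent, and $K\beta^2\le1$. Using $(a+b)^2\le2a^2+2b^2$, we obtain $\|Fc\|^2\le6\|c\|^2$. Hence $G=(I-F^TF/9)^{1/2}$ is well defined.

Let $R=r^2$. The rows of $[B\ \ b]$ are:

- $R$ copies of each equation (5.2), multiplied by $1/(3\sqrt R)$;
- $KR$ copies of each leaf equation, multiplied by $1/(3\sqrt{KR})$;
- the $r$ equations $Gc=Gc^*$.

The parameter $p$ consists of $x$ and an ordering of these rows. We have $B^TB=I$ and $\mathrm{opt}\le\|Bc^*-b\|=\rho/3$. There are at most $2r$ equations (5.2), so $KRr/2\le n\le2KRr$.

*The cover.* We show that $\pi_i=4/(KR)$ is a $\gamma$-cover. Its total weight is at most $8r$.

Fix $T$ and $p$. Call an equation *lost* if at least half of its copies lie in $T$. Call a leaf lost if its equation is lost. Call an internal node lost if at least half of its chains contain a lost equation. A lost node owns at least $KR/4$ rows of $T$, and different nodes own different rows. So at most $\pi(T)$ nodes are lost.

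For any $c$, a signed sum of the left sides in (5.2) equals $\beta c_v$. Their squares therefore sum to at least $\beta^2c_v^2/(k+1)$. The rows owned by an internal node that is not lost thus contribute at least

$$\frac K2\cdot\frac1{18}\cdot\frac{\beta^2c_v^2}{k+1}=\frac{\rho^2c_v^2}{36k(k+1)}\ge\gamma^2c_v^2$$

to $\|B_{T^c}c\|^2$. A leaf that is not lost contributes at least $\rho^2c_v^2/18\ge\gamma^2c_v^2$. So $\|B_{T^c}c\|\ge\gamma\|c\|$ whenever $c$ vanishes at the lost nodes. This gives $h_\gamma(T,p)\le\pi(T)$.

*What the method sees.* Choose $p$ uniformly at random, and let $K\to\infty$. Fix $\varepsilon'$ with $\varepsilon<\varepsilon'<k/(L(L+k))$, and put $s=\lfloor r^{1+\varepsilon'}\rfloor$. By Markov's inequality, the method reads more than $s$ rows with probability $o(1)$. At that cost, we may assume that it reads exactly $s$ distinct rows.

We also tell it the *label* of each row it reads, that is, its position before reordering. The ordering is uniform. So, even for an adaptive method, the labels form a uniform sample without replacement, independent of $x$ and of the method's own randomness.

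The probability of reading a row of $G$ is at most $sr/n\le2/K$. The probability of reading a copy of each of $t$ specified equations (5.2) is at most $q^t$, where

$$q=sR/n\le2r^{\varepsilon'}/K=O(r^{\varepsilon'-1/L})\to0.$$

The links are the edges of a tree on the $r$ nodes. Consider the anchors that are read together with every link on their path to the root. Group them by the depth $d$ of their owner. For $q\le1/2$, their expected number is at most

$$\sum_{d=0}^{L-1}\big(K(q+\dots+q^k)\big)^dKq^{k+1}\le L(4r^{\varepsilon'})^Lq^k=O\big(r^{\varepsilon'(L+k)-k/L}\big)\to0.$$

Hence, with probability $1-o(1)$, there is no such anchor and no row of $G$ is read. This event depends only on the labels.

On this event, flip $x_v$ at every node joined to the root by links that were read, including the root itself. No row that was read changes. Given everything the method has seen, $c^*_{\rm root}$ is therefore equally likely to be $\rho^{-L}$ or $-\rho^{-L}$. So with probability at least $1/2-o(1)$,

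$$\|B\hat c-b\|\ge\|\hat c-c^*\|-\rho/3\ge\tfrac23\rho^{-L}>\rho^{-(L+1)}\mathrm{opt}.$$

The $o(1)$ terms do not depend on the method. For large $K$, every method therefore fails with probability greater than $1/4$ at some $p$. ∎

**Remarks on Theorem 5.6.** If $1/(L+1)<\varepsilon<1/L$, choose $k$ large enough for the theorem to apply. It excludes the factor $(6(k+1)\gamma)^{-(L+1)}$. On the other hand, for large $r$, Corollary 5.3 with $L+1$ stages attains $3(3/\gamma)^{L+1}$ within $r^{1+\varepsilon}$ rows whenever $\kappa=1$ and $\tau_\gamma\le8r$. This is the law $\gamma^{-\lceil1/\varepsilon\rceil}$ stated in the introduction.

Alternatively, take $k=1$ and $\gamma=1/24$. On these families an informed method has factor $336$ with $O(r\log r)$ rows, whatever $L$ is. A blind method with factor $2^{L+1}$ needs $r^{1+\Omega(1/L^2)}$ rows. So (1.3) has no blind analogue with a bounded factor, even when $\kappa=1$.

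We finally show that both (3.1) and the deferring step are needed.

**Proposition 5.7.** *For all integers $C\ge1$ and $r\ge2$, there is a family with $\tau_{1/3}\le9(r+1)$, whose matrices have condition number at most $2C$, on which every blind method with factor $C$ reads at least $r^2/(1024C^4)$ rows.*

*Proof.* Let $\lambda=4C^2$ and $R=r^\lambda$. For $x\in\{\pm1\}^r$ put $a=x/\sqrt r$. For each $v\in\{1,\dots,r\}$, take a group of $R$ copies of the equation $c_v/\sqrt R=0$. Add one more group of $R$ equations,

$$\sqrt{\frac r{\lambda R}}\sum_{t=1}^\lambda x_{v_t}c_{v_t}=\sqrt{\frac\lambda R},\qquad(v_1,\dots,v_\lambda)\in\{1,\dots,r\}^\lambda.$$

Again $p$ consists of $x$ and an ordering of the rows. Computing the mean and variance over a uniform tuple gives

$$\|Bc\|^2=2\|c\|^2+(\lambda-1)(a^Tc)^2,\qquad\|Bc-b\|^2=2\|c\|^2-(a^Tc)^2+\lambda(a^Tc-1)^2.$$

The condition number is $\sqrt{(\lambda+1)/2}\le2C$. Taking $c=a$ shows that $\mathrm{opt}\le1$.

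To bound $\tau_{1/3}$ we use the following observation. If $\|W\|\le1$ and $\|W^Ty\|\ge2\gamma\|y\|$ on the range of $B(p)$, then

$$h_\gamma(T,p)\le\gamma^{-2}\|W_T\|_F^2. \tag{5.3}$$

Indeed, $\|W_T^Ty\|\ge\|W^Ty\|-\|y_{T^c}\|\ge\gamma\|y\|$ on a subspace of dimension $h_\gamma(T,p)$.

Let the columns of $W$ be the normalised indicators of the $r+1$ groups. Then $\|W^TBc\|^2=\|c\|^2+\lambda(a^Tc)^2\ge\frac12\|Bc\|^2$. Every row of $W$ has squared norm $1/R$, so $\pi_i=9/R$ is a $\frac13$-cover. Its total weight is $9(r+1)$.

Now take $p$ uniformly at random, and consider a method with factor $C$ that reads $s$ rows in expectation. Stop it before it exceeds $8s$ rows, which costs at most $1/8$ in success probability. Reveal the labels as before, and let $J$ be the set of indices occurring in the tuples it reads. Then $\mathbb E|J|\le8s\lambda/r$. Given what the method has seen, the signs outside $J$ are uniform.

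Success requires $\|\hat c\|\le C$ and $a^T\hat c\ge1/2$. If $|J|<r/\lambda$ and $\|\hat c\|\le C$, the indices in $J$ contribute less than $1/2$ to $a^T\hat c$. The remaining contribution is symmetric, so it is positive with probability at most $1/2$. Therefore

$$\tfrac58\le\tfrac12+\Pr(|J|\ge r/\lambda)\le\tfrac12+8s\lambda^2/r^2,$$

which gives $s\ge r^2/(64\lambda^2)=r^2/(1024C^4)$. ∎

Thus, when no bound on the conditioning is available, the extra factor $r$ in Corollary 5.3(ii) cannot be avoided by any blind method.

The proposition also limits SubApSnap on perfectly conditioned problems. As in [1], we require $SB$ to have full column rank, and count other samples as failures. The residual is then unchanged when $B(p)$ is replaced by $U(p)$. On the orthonormalised family, SubApSnap therefore needs $\Omega(r^2)$ rows for any constant factor, however its rows and weights are drawn independently of $p$ and $b$. On the same family, Algorithm 3.1 with $L=2$ attains a constant factor with $O(r^{3/2}\log r)$ rows.

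## 6 Examples

**Affine dependence.** Let $A(p)=\sum_{j=1}^df_j(p)A_j$, as in the transfer function and delay examples of [1]. Take for $W$ an orthonormal basis of the range of $[A_1X,\dots,A_dX]$. Then (5.3) gives $\tau_{1/2}\le4dr$. Exact containment is not needed. Any $k$-dimensional space whose orthogonal projection retains half the norm of every vector in every range gives $\tau_{1/4}\le16k$, however small $\mathrm{opt}$ is.

**Localised features.** Suppose there are $N$ disjoint sets $T$, each with $h_\gamma(T,p)\ge1$ for some $p$. Then $\tau_\gamma\ge N$. For example, $B(p)=e_p$ with $p\in\{1,\dots,n\}$ has $r=1$ and $\tau_\gamma=n$. Every fixed-row method must then read at least $3n/8$ rows.

**Large leverage scores can be harmless.** Let $B(p)=e_p+\mathbf 1/\sqrt n$. Every row has leverage score at least $1/4$ for some $p$, so the largest leverage scores sum to at least $n/4$. Yet $W=\mathbf 1/\sqrt n$ in (5.3) gives $\tau_{1/4}\le16$. By Corollary 5.3(ii), $O(1)$ rows suffice for a constant factor.

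**The logarithm in (1.3) is needed.** Divide the rows into $r$ equal blocks of large even size. Let column $j$ of $B(p)$ be the normalised indicator of an arbitrary half of block $j$. The normalised block indicators give $\tau_{1/3}\le9r$ by (5.3).

Take the halves at random, and let $b=B(p)c$ with Gaussian $c$. Then $\mathrm{opt}=0$, so a fixed-row method fails almost surely if it misses one of the halves. If it reads $s$ rows in expectation, then with probability at least $7/8$, at least $r/2$ blocks receive at most $16s/r$ rows each. For large blocks, each of the corresponding halves is missed independently with probability at least $3^{-16s/r}$. Any finite factor therefore requires $s=\Omega(r\log r)$.

## 7 Discussion

Whether rows can be reused across a family is governed by how many directions each set of rows can hide. Smoothness in $p$ is one way to keep that number small, but it is not required. Under (3.1), the rejections of Algorithm 3.1 supply enough information to learn weights whose total is within a logarithm of the optimal cover.

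We close with three questions that these results leave open.

**Simultaneous guarantees.** Our probability bounds hold for each $p$ and $b$ separately. A guarantee for one draw over a whole continuum of parameters would need some control of how $B(p)$ and $b(p)$ vary.

**Rows that depend on the parameter.** Theorem 4.1 concerns fixed-row methods. It applies separately to each cell when $\Omega$ is partitioned, as in the nearest-snapshot variant of [1]. It does not bound methods that search for important rows while solving a system. The lower bounds of Section 5.4 cover such methods, but only for particular families.

**Practical constants.** We have not optimised the constants or run experiments. The growth $\gamma^{-L}$ is attained on a specially built hierarchy, and it remains to be seen how much of it occurs in applications.
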